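\documentclass[english,final]{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\Td{{\mathbb{T}^d}}
\def\cT{{\mathcal{T}}}
\def\cD{{\mathcal{D}}}
\def\cE{{\mathcal{E}}}
\def\Lip{{\mathrm{Lip}}}
\def\Var{{\mathrm{Var}}}
\def\dv{{\mathrm{div}\,}}

\title{Minimax estimation of gradient distributions in arbitrary finite dimensions from noisy samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the distribution of the gradient of an $s$-H\"older function of $d$ variables can be recovered from $N$ noisy samples of the function. In Wasserstein distance, the minimax risk has exact order $(\log N)^{-1}(\log N/N)^{(s-1)/(2s+d)}$ if $1<s<2$, and $N^{-(s-1)/(2s+d)}$ if $s\ge2$. The gradient distribution is therefore easier to estimate than the gradient precisely when $s<2$. We also find the rates for smoother test functions, where the gain over the usual histogram can be a power of $N$. The same construction gives the exact rate for each bin of a histogram of oriented gradients, for the total variation and for the $L^1$ norm. The last of these closes a logarithmic gap for H\"older classes that goes back to Lepski, Nemirovski and Spokoiny. The estimator is a product of Taylor polynomials, one for each spatial scale, with decreasing degrees. The noise may have any unknown law of bounded variance.
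\end{abstract}

\begin{keywords}
gradient density; minimax rates; histogram of oriented gradients; Wasserstein distance; nonsmooth functionals; wave functions
\end{keywords}

\begin{AMS}
Primary 62G05, 62C20; Secondary 62G08, 41A17
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{MINIMAX ESTIMATION OF GRADIENT DISTRIBUTIONS}{MINIMAX ESTIMATION OF GRADIENT DISTRIBUTIONS}

\section{Introduction}
Density estimation usually begins with samples drawn from the unknown distribution. Gradient density estimation does not. Its target is the law $\mu_S$ of $\nabla S(X)$, where $X$ is uniform on the domain of a function $S$, while its data are values of $S$ itself. Measured values contain noise, which differentiation amplifies. This paper finds the best possible rate at which $\mu_S$ can be estimated from $N$ such values, in any dimension.

The best known application is the histogram of oriented gradients (HOG) of computer vision \cite{Dalal05}. There $S$ is an image, and each point votes for the direction of its gradient with a weight equal to the gradient's length. Before normalization, a bin of this histogram has the form $\int f(\nabla S)$, where $f$ is nonnegative, Lipschitz and positively homogeneous of degree one.

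Gurumoorthy, Rangarajan and Corring \cite{GRC}, extending \cite{Gurumoorthy12}, used stationary phase to show that the power spectrum of the wave function $\exp(iS/\tau)$ recovers the density of $\mu_S$ as $\tau\to0$ when $S$ is smooth. Error bounds for exact samples in one dimension appear in \cite{Gurumoorthy14}. In \cite{GRC} the authors leave finite-sample rates in higher dimensions for future work. They also raise the question of what can be gained over the obvious procedure, which is to smooth the image, differentiate it and bin the result. We answer both questions for noisy samples, in the minimax sense.

The closest statistical work concerns nonsmooth functionals of a signal in Gaussian white noise. For the $L^1$ norm of an $s$-H\"older function of one variable, Lepski, Nemirovski and Spokoiny \cite{LNS99} proved the upper bound $(N\log N)^{-s/(2s+1)}$ and a lower bound smaller by a power of $\log N$. Han, Jiao and Mukherjee \cite{HJM20} showed that this upper bound is the exact rate over Nikolskii--Besov balls with a finite integrability index. To our knowledge, the H\"older case has remained open.

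We borrow several tools. Unbiased estimation of a polynomial approximant, and lower bounds by moment matching, come from \cite{LNS99,CaiLow11}. These ideas were applied to Wasserstein losses in \cite{KongValiant17,HJW18,RigolletWeed19}. Taylor expansion around a pilot estimate is classical \cite{BirgeMassart95,Nemirovski00}, as are the median device \cite{NY83} and the rates for quadratic functionals \cite{BickelRitov88,DonohoNussbaum90}. The new ingredient is a polynomial degree that depends on the spatial scale.

\subsection{Main Contribution}
Let $S$ range over a H\"older ball of order $s>1$. Theorem~\ref{thm:main} shows that in the Wasserstein distance $W_1$,
\begin{equation}\label{eq:W1}
\inf_{\hat\mu}\sup_{S}\E\,W_1(\hat\mu,\mu_S)\asymp
\begin{cases}
\dfrac{1}{\log N}\left(\dfrac{\log N}{N}\right)^{\frac{s-1}{2s+d}}, & 1<s<2,\\[3mm]
N^{-\frac{s-1}{2s+d}}, & s\ge2.
\end{cases}
\end{equation}
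The theorem also gives the rate when Lipschitz test functions are replaced by test functions of any smoothness $\gamma\ge1$. The upper and lower bounds agree up to constants, except at no more than three values of $\gamma$, all larger than $2$, where they differ by a factor $\log N$. Theorem~\ref{thm:bin} shows that for a single HOG bin the first line of \eqref{eq:W1} is the exact rate for \emph{every} $s>1$.

\subsection{Significance}
These results have three consequences.
\begin{itemize}
\item The optimal rate for the field $\nabla S$ in $L^1$ is $N^{-(s-1)/(2s+d)}$ \cite{Stone82}. By \eqref{eq:W1}, its distribution can be estimated faster if and only if $s<2$. In that range, the smooth-and-bin estimator is suboptimal at every bandwidth, and for $\gamma>2$ it loses a power of $N$ (Proposition~\ref{prop:plugin}).
\item For the $L^1$ norm over a H\"older ball we obtain the exact rate $(\log N)^{-1}(\log N/N)^{s/(2s+d)}$. This settles the problem of \cite{LNS99} in its regression form. The answer is strictly faster than $(N\log N)^{-s/(2s+d)}$, so the rate found in \cite{HJM20} does not extend to H\"older balls.
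\item The estimators in \cite{LNS99,HJM20} use the Gaussian law of the noise to cancel its effect. Ours need only independence and a bound on the variance. Knowing that the noise is Gaussian does not improve any of the lower bounds' rates.
\end{itemize}

\section{The Observation Model and Basic Estimates}\label{sec:model}
Let $\Td=\R^d/\mathbb{Z}^d$, let $n$ be a power of two, and put $N=n^d$ and $\ell=\log N$. We observe
\begin{equation}
Y_z=S(z)+\xi_z,\qquad z\in(n^{-1}\mathbb{Z}/\mathbb{Z})^d,
\end{equation}
where the $\xi_z$ are independent, with mean zero and variance at most a fixed $\sigma^2>0$.

The norm $\|f\|_{C^\nu}$ is the largest of the sup norms of the partial derivatives of order less than $\nu$ and the H\"older seminorms, with exponent $\nu-\lceil\nu\rceil+1\in(0,1]$, of those of order $\lceil\nu\rceil-1$. In particular $C^1$ here means Lipschitz. We assume that $S$ lies in $\Sigma=\{S:\|S\|_{C^s(\Td)}\le L\}$. For $s>1$, the measure $\mu_S$ is then carried by the ball $B_R$ of radius $R=\sqrt d\,L$. It need not have a density, so we write $\mu(f)=\int f\,d\mu$ and use the losses
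\begin{equation}
\cD_\gamma(\mu,\mu')=\sup\{|\mu(f)-\mu'(f)|:\|f\|_{C^\gamma(\R^d)}\le1\},\qquad\gamma\ge1 .
\end{equation}
We have $\cD_1\lesssim W_1$, and $\cD_1\asymp W_1$ for probability measures on $B_R$.

The \emph{minimax risk} is the infimum over estimators of the supremum of the expected loss over $S\in\Sigma$ and all admissible noise laws. Every lower bound will be proved for $\mathcal{N}(0,\sigma^2)$ noise. Constants never depend on $N$, $S$ or the noise law, and $N$ is assumed large.

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ for $|k|\le\frac18$ and to $0$ for $|k|\ge\frac14$. Put $V_h(x)=\sum_{k\in\mathbb{Z}^d}\chi(hk)e^{2\pi ik\cdot x}$ and $S_h=V_h*S$. The kernel $V_h$ is the periodization of a rescaled Schwartz function with integral one and vanishing higher moments. This gives the standard bounds
\begin{equation}\label{eq:jackson}
\begin{aligned}
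\|\nabla^j(F-V_h*F)\|_\infty&\lesssim h^{\nu-j}\|F\|_{C^\nu}\qquad(j\le\nu),\\
\|\nabla^jV_h*F\|_\infty&\lesssim(1+h^{\nu-j})\|F\|_{C^\nu}.
\end{aligned}
\end{equation}
If $n'$ divides $n$, the sampling grid splits into $(n/n')^d$ \emph{subgrids}, each a translate of the grid with $N'=(n')^d$ points. From a subgrid $G$ we form
\begin{equation}
\hat S_h(x)=\frac1{N'}\sum_{z\in G}Y_zV_h(x-z),\qquad 1/n'\le h\le1 .
\end{equation}
Different subgrids give independent estimates. The four lemmas of this section are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}{[}Smoothing Lemma{]}\label{lem:smooth}
For $j\in\{0,1,2\}$, $x\in\Td$ and deterministic $F\in L^2$,
\begin{align}
\|\nabla^j(\E\hat S_h-S_h)\|_\infty&\lesssim(n')^{-s}h^{-j},\label{eq:alias}\\
\E|\nabla^j(\hat S_h-\E\hat S_h)(x)|^2&\lesssim h^{-2j-d}/N',\label{eq:pointvar}\\
\Var\int F\cdot\nabla^j\hat S_h&\lesssim h^{-2j}\|F\|_2^2/N'.\label{eq:linvar}
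\end{align}
\end{lemma}

\begin{lemma}{[}Median Lemma{]}\label{lem:median}
Let $X_1,\dots,X_{2p}$ be independent random vectors with $\E|X_i-v|^2\le a^2$. Let $g$ be their coordinatewise median (the $p$th order statistic). Then $(\E|g-v|^p)^{1/p}\le Ca$, where $C$ depends only on the dimension.
\end{lemma}

Next we split test functions into frequency bands. Given $f$, multiply it by a fixed smooth cutoff and periodize, to obtain a function $\tilde f$ that has period $4R$ in each coordinate and equals $f$ on $B_R$. For $t\ge1$, let $\cT_t$ be the space of real trigonometric polynomials $\sum_{|\omega|\le t}c_\omega e^{i\omega\cdot u}$ with this period. Let $f^t\in\cT_t$ be the result of applying the multiplier $\chi(\omega/t)$ to $\tilde f$. As in \eqref{eq:jackson}, if $\|f\|_{C^\gamma}\le1$ then
\begin{equation}\label{eq:bands}
\|\tilde f-f^t\|_\infty\lesssim t^{-\gamma},\qquad \Lip(\tilde f-f^t)\lesssim t^{1-\gamma}.
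\end{equation}
Write $D_v=v\cdot\nabla$. Bernstein's inequality $\|D_vf\|_\infty\le t|v|\|f\|_\infty$ holds on $\cT_t$, and hence
\begin{equation}\label{eq:bern}
\|D_{v_1}\cdots D_{v_m}f\|_\infty\le t^{m-1}|v_1|\cdots|v_m|\,\Lip(f),\qquad f\in\cT_t,\ m\ge1 .
\end{equation}
For a linear functional $X$, set $\|X\|_t=\sup\{|Xf|:f\in\cT_t,\ \|f\|_\infty\le1\}$.

\begin{lemma}{[}Band Lemma{]}\label{lem:band}
If $X$ is a random linear functional such that $\E|Xf|^2\le v^2\|f\|_\infty^2$ for each $f\in\cT_t$, then $\E\|X\|_t\lesssim t^{d/2}v$.
\end{lemma}

The lower bounds use the method of two fuzzy hypotheses \cite{Tsybakov09}.

\begin{lemma}{[}Testing Lemma{]}\label{lem:test}
Let $\Theta$ be a real functional on $\Sigma$. Let $\Pi_0,\Pi_1$ be priors with $\Pi_0(\Theta\le c-\Delta)\ge\frac78$ and $\Pi_1(\Theta\ge c+\Delta)\ge\frac78$ for some $c$. If the two laws of the data are within $\frac12$ in total variation, then every estimator has $\E|\hat\Theta-\Theta|\ge\Delta/8$ under the prior $(\Pi_0+\Pi_1)/2$.
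\end{lemma}

We also use the Efron--Stein inequality \cite{BLM13}. It bounds the variance of a function of independent blocks by the sum, over the blocks, of its expected variance in one block with the others held fixed.

\section{Minimax Rates for the Distribution of the Gradient}
To cover the $L^1$ norm at the same time, we let $r\in\{0,1\}$ and write $\nabla^0S=S$. We take $r=1$ unless stated otherwise. Put $\alpha=s-r$ and
\begin{equation}
h_*=N^{-\frac1{2s+d}},\qquad h_0=(\ell/N)^{\frac1{2s+d}},\qquad A=h_0^\alpha,\qquad\rho_N=A/\ell .
\end{equation}
For $r=1$ also put
\begin{equation}
\cE_N=N^{-\frac12}+N^{-\frac{4(s-1)}{4s+d}}+N^{-\frac{2(s-1)}d}+N^{-\frac sd}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $s>1$ and $\gamma\ge1$. The minimax risk for estimating $\mu_S$ under the loss $\cD_\gamma$ has exact order
\begin{equation}\label{eq:main}
\cE_N+\rho_N^{\gamma}\quad\text{if }1<s<2,\qquad\qquad
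\cE_N+N^{-\frac{s+\gamma-2}{2s+d}}\quad\text{if }s\ge2,
\end{equation}
except that the upper bound carries an extra factor $\log N$ in the following cases:
\begin{enumerate}
\item $\gamma=3$ and $4s=d$;
\item $s\ge2$ and $\gamma\in\left\{2+\frac d2,\ s+\frac{2d(s-1)}{4s+d}\right\}$.
\end{enumerate}
The upper bound is attained by a probability measure on $B_R$.
\end{theorem}

For $\gamma=1$ the term $\cE_N$ is negligible, and we obtain \eqref{eq:W1}.

\begin{theorem}\label{thm:bin}
Let $d\ge1$, $r\in\{0,1\}$ and $s>r$, and let $f$ be Lipschitz. The minimax risk for estimating $\int f(\nabla^rS)$ under absolute error is $O(\rho_N)$. If $f$ is also nonnegative, positively homogeneous of degree one and not identically zero, the risk has exact order $\rho_N$. This applies to each HOG bin, to $\int|\nabla S|$ and to $\int|S|$.
\end{theorem}

\subsection{Brief exposition of the result}
A pilot estimate $g$ of bandwidth $h_0$ locates $\nabla S(x)$ to within $A$ with high probability. Replacing a Lipschitz test function by a member of $\cT_T$ costs $1/T$. Its Taylor series around $g$ is then accurate once the degree exceeds a multiple of $TA$. Each term can be estimated by multiplying estimates from independent subgrids. The standard deviation grows exponentially with the degree, but integration over $x$ reduces it by $h_0^{d/2}$. We can therefore afford a degree of order $\ell$, which suggests $1/T\asymp A/\ell$.

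The obstacle is that $\nabla S$ has detail of amplitude between $A/\ell$ and $A$ at scales finer than $h_0$. This detail cannot be ignored, and the noise at those scales is larger by a power of $\ell$. A polynomial of degree $\ell$ in that noise would cost $\exp(c\,\ell\log\ell)$, which is too much. However, the detail at scale $2^{-j}h_0$ has amplitude only $2^{-j\alpha}A$, so it needs a much smaller degree $k_j$. Expanding each scale separately costs $\exp(C\sum_j(j+1)k_j)$, and this can be kept to a small power of $N$.

The threshold $s=2$ appears when all test functions must be handled at once. There are about $T^d$ frequencies to estimate and about $h_0^{-d}$ independent spatial cells to average over. Since $Th_0\asymp\ell h_0^{2-s}$, the cells outnumber the frequencies exactly when $s<2$. The term $\cE_N$ is already present for the single functional $\int|\nabla S|^2$.

\subsection{The multiscale estimator}\label{sec:multi}
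In this subsection $r\in\{0,1\}$. Fix $b>0$ and a small $\kappa>0$, and set
\begin{equation}\label{eq:params}
T=\frac{\kappa\ell}A,\quad J=\left\lceil\frac b\alpha\log_2\ell\right\rceil,\quad h_j=2^{-j}h_0,\quad k_j=\left\lceil\frac{C_1\kappa\ell}{(j+1)^3}\right\rceil\quad(0\le j\le J).
\end{equation}
The constant $C_1$ is chosen below and does not depend on $\kappa$ or $b$. Let $p=\lceil\ell\rceil$. Split the grid into the smallest possible number of subgrids that is at least $3p$, so that $N'\asymp N/\ell$. For small $\kappa$ we have $2k_0\le p$ and $\sum_jk_j\le p$. Since $2^J$ is bounded by a power of $\ell$, the product $n'h_J$ exceeds a fixed positive power of $N$.

Let $g(x)$ be the coordinatewise median of the estimates $\nabla^r\hat S_{h_0}(x)$ from $2p$ of the subgrids. Define
\begin{equation}\label{eq:theta}
\theta_0=\nabla^rS_{h_0}-g,\qquad\theta_j=\nabla^r(S_{h_j}-S_{h_{j-1}})\quad(1\le j\le J),
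\end{equation}
so that $g+\sum_j\theta_j=\nabla^rS_{h_J}$. Give each pair $(j,i)$ with $1\le i\le k_j$ its own unused subgrid. Define $v_{j,i}$ by the formula for $\theta_j$, with each $S_h$ replaced by the estimate $\hat S_h$ from that subgrid. For $f\in\cT_T$, our estimator is
\begin{equation}\label{eq:estimator}
\hat\Lambda f=\int_{\Td}\left[\prod_{j=0}^J\left(\sum_{m=0}^{k_j}\frac1{m!}D_{v_{j,1}(x)}\cdots D_{v_{j,m}(x)}\right)f\right](g(x))\,dx .
\end{equation}
The derivatives act on the argument of $f$ with $x$ held fixed, so they commute.

\begin{lemma}{[}Multiscale Lemma{]}\label{lem:multi}
Let $b,\eta>0$. If $\kappa$ is small enough, then on $\cT_T$ we have $\hat\Lambda f-\int f(\nabla^rS)=X_1f+X_2f$, where $X_1$ and $X_2$ are linear and
\begin{equation}\label{eq:multi}
\E\sup_{\Lip(f)\le1}|X_1f|\lesssim A\ell^{-b},\qquad
(\E|X_2f|^2)^{1/2}\lesssim Ah_0^{d/2}N^\eta\,\Lip(f).
\end{equation}
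\end{lemma}

\begin{proof}
Let $\E_g$ denote expectation given the pilot subgrids. Put $X_2f=\hat\Lambda f-\E_g\hat\Lambda f$, so that $X_1$ is the conditional bias. By Lemmas~\ref{lem:smooth} and \ref{lem:median} and by \eqref{eq:jackson}, there is a constant $C_0$ such that
\begin{equation}\label{eq:thetabound}
(\E|\theta_0(x)|^p)^{1/p}\le C_0A,\qquad|\theta_j(x)|\le C_02^{-j\alpha}A\quad(j\ge1).
\end{equation}
Choose $C_1$ so that $C_1(j+1)^{-3}\ge e^2C_02^{-j\alpha}$ for all $j\ge0$. Write $\exp_k(y)=\sum_{m\le k}y^m/m!$.

\emph{Step 1: truncation.} Fix $x$. The operator $\exp(D_{\theta_j})$ is translation by $\theta_j$, which is an isometry of $\cT_T$. Let $R_j=\exp(D_{\theta_j})-\exp_{k_j}(D_{\theta_j})$. Taylor's formula and \eqref{eq:bern} give
\[
\|R_jf\|_\infty\le\epsilon_jT^{-1}\Lip(f)\le\epsilon_j\|f\|_\infty,\qquad\epsilon_j=\frac{(T|\theta_j|)^{k_j+1}}{(k_j+1)!}.
\]
Expanding the product of the operators $\exp(D_{\theta_j})-R_j$, we obtain
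\begin{equation}\label{eq:trunc}
\Big|\Big[\prod_j\exp_{k_j}(D_{\theta_j})f\Big](g)-f(\nabla^rS_{h_J})\Big|\le\frac{\Lip(f)}T\Big(\prod_j(1+\epsilon_j)-1\Big).
\end{equation}
By \eqref{eq:thetabound}, the choice of $C_1$ and $m!\ge(m/e)^m$, we have $\E\epsilon_j\le e^{-k_j}$. Only $\epsilon_0$ is random, and every $k_j$ is at least a constant times $\ell/(\log\ell)^3$. Hence the last factor in \eqref{eq:trunc} has expectation $O(\ell^{-b})$. Also $T^{-1}\le A$ and $\|\nabla^r(S_{h_J}-S)\|_\infty\lesssim A\ell^{-b}$. So if every $v_{j,i}$ in \eqref{eq:estimator} were replaced by $\theta_j$, the error would satisfy the first bound in \eqref{eq:multi}.

\emph{Step 2: the size of the expansion.} By Lemma~\ref{lem:smooth}, both $|\theta_j(x)|$ and $(\E_g|v_{j,i}(x)|^2)^{1/2}$ are at most $w_j$, where
\[
w_0=|\theta_0(x)|+CA,\qquad w_j=C2^{j(r+d/2)}A\quad(j\ge1).
\]
The integrand of \eqref{eq:estimator} is a sum of terms indexed by $\mathbf m=(m_0,\dots,m_J)$ with $m_j\le k_j$. Suppose that in one term a single vector has length at most one and each remaining vector of scale $j$ has length at most $w_j$. Apply \eqref{eq:bern}, and sum over all terms and all choices of the single vector. The total is at most $\Lip(f)$ times
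\begin{equation}\label{eq:M}
\sum_{\mathbf m}\sum_{j:\,m_j\ge1}\frac{m_j}{\mathbf m!}(Tw)^{\mathbf m-\mathbf e_j}\le(J+1)\prod_{j=0}^J\exp_{k_j}(Tw_j)=:M(x).
\end{equation}
Since $2k_0\le p$, Minkowski's inequality and \eqref{eq:thetabound} show that the factor with $j=0$ has root mean square at most $e^{C\kappa\ell}$. For $j\ge1$ we use
\[
\exp_k(y)\le q^ke^{y/q}\qquad(y\ge0,\ q\ge1)
\]
with $q=2^{j(r+1+d/2)}$. This bounds the $j$th factor by $\exp(Cjk_j+C2^{-j}\kappa\ell)$. By \eqref{eq:params}, $\sum_jjk_j\le C\kappa\ell+J^2$. Therefore, for large $N$,
\begin{equation}\label{eq:Mbound}
(\E M(x)^2)^{1/2}\le N^{C_2\kappa},
\end{equation}
where $C_2$ does not depend on $\kappa$.

\emph{Step 3: aliasing.} By independence, $\E_g\hat\Lambda f$ is obtained from \eqref{eq:estimator} by replacing each $v_{j,i}$ with $\E_gv_{j,i}$. By \eqref{eq:alias},
\[
|\E_gv_{j,i}-\theta_j|\lesssim(n'h_j)^{-s}h_j^\alpha\le AN^{-c_0}
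\]
for some $c_0=c_0(s,d)>0$. In each term, replace these means by $\theta_j$ one at a time. By \eqref{eq:M}, the total change is $O(AN^{-c_0}\Lip(f)\int M)$. If $C_2\kappa<c_0$, then \eqref{eq:Mbound} and Step 1 prove the first bound in \eqref{eq:multi}.

\emph{Step 4: variance.} The estimator depends on the subgrid $(j,i)$ only through a term $\int F_{j,i}\cdot v_{j,i}$, where $F_{j,i}$ is determined by the other subgrids. The vectors in each term of $F_{j,i}(x)$ are conditionally independent, so \eqref{eq:M} gives
\[
\sum_{j,i}(\E_g|F_{j,i}(x)|^2)^{1/2}\le\Lip(f)M(x).
\]
Apply the Efron--Stein inequality conditionally on the pilot, and then \eqref{eq:linvar}:
\[
\E|X_2f|^2\lesssim\frac{h_J^{-2r}}{N'}\sum_{j,i}\E\|F_{j,i}\|_2^2\lesssim4^{J}A^2h_0^dN^{2C_2\kappa}\Lip(f)^2 .
\]
Here we used $1/N'\asymp h_0^{2s+d}$. The second bound in \eqref{eq:multi} follows when $C_2\kappa<\eta$.
\end{proof}

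\subsection{Formal Proof of the Upper Bounds}
For Theorem~\ref{thm:bin}, use the estimator $\hat\Lambda f^T$ with $b=1$ and $\eta<\frac d{2(2s+d)}$. By \eqref{eq:bands} and Lemma~\ref{lem:multi}, its risk is $O(T^{-1}+A/\ell+Ah_0^{d/2}N^\eta)=O(\rho_N)$.

For Theorem~\ref{thm:main} we need a more accurate estimator at low frequencies. The next lemma, proved in Appendix~\ref{sec:proofs}, provides one. Put $\lambda=d/(4s+d)$ and $\bar s=\max(s,2)$.

\begin{lemma}{[}Second Order Lemma{]}\label{lem:second}
For $1\le t\le\min(h_*^{-1},h_*^{-\alpha})$ there is a linear functional $\hat\Gamma_t$, computed from the data, such that
\begin{equation}\label{eq:second}
\E\|\hat\Gamma_t-\mu_S\|_t\lesssim t^{\bar s}h_*^{2\alpha}(th_*)^{2\alpha\lambda}+t^{2+d/2}N^{-1/2}+t^2(n^{-s}+n^{-2\alpha})+t^3h_*^{3\alpha}.
\end{equation}
\end{lemma}

It suffices to estimate $\mu_S$ by a linear functional on test functions. Indeed, we may then select the nearest point, in $\cD_\gamma$, of a finite $N^{-1}$-net of the probability measures on $B_R$. This at most doubles the loss and adds $N^{-1}$.

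Let $t_1$ be a power of two. For $\|f\|_{C^\gamma}\le1$ write
\[
\tilde f=\sum_{t=1,2,4,\dots,t_1}f_t+(\tilde f-f^{t_1}),\qquad f_1=f^1,\quad f_t=f^t-f^{t/2}.
\]
We estimate $\mu_S(f_t)$ by $\hat\Gamma_tf_t$. Since $\|f_t\|_\infty\lesssim t^{-\gamma}$, these bands contribute to the risk at most a constant times
\begin{equation}\label{eq:lowsum}
\sum_{t=1,2,4,\dots,t_1}t^{-\gamma}\,\E\|\hat\Gamma_t-\mu_S\|_t .
\end{equation}
Each of the four terms of \eqref{eq:second} is a power of $t$, so it produces a geometric sum in \eqref{eq:lowsum}. If the power differs from $\gamma$, the sum is comparable to its larger end term. If the power equals $\gamma$, the sum consists of $O(\ell)$ equal terms.

At $t=1$ all four terms are at most $\cE_N$. For the first, note that $h_*^{2\alpha(1+\lambda)}=N^{-4\alpha/(4s+d)}$. For the fourth, note that $\frac3{2s+d}=\frac{4+2}{(4s+d)+d}$ lies between $\frac4{4s+d}$ and $\frac2d$. Unless $4s=d$ it lies strictly between them, and then even $\ell h_*^{3\alpha}\lesssim\cE_N$. It remains to treat the end $t=t_1$ and the remainder $\tilde f-f^{t_1}$.\\

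\noindent\textbf{case (i)}: $s\ge2$. Let $t_1$ be the largest power of two not exceeding $1/h_*$. At $t=t_1$, each term of \eqref{eq:second} is $O(h_*^{s-2})$, and the third is smaller than this by a power of $N$. So \eqref{eq:lowsum} is $O(\cE_N+h_*^{s+\gamma-2})$, with an extra factor $\ell$ only in the cases listed in the theorem.

We estimate the remainder by $\int(\tilde f-f^{t_1})(\nabla\hat S_{h_*})$, using the whole grid. By \eqref{eq:bands} and Lemma~\ref{lem:smooth}, this adds to the risk at most
\[
Ct_1^{1-\gamma}\,\E\|\nabla\hat S_{h_*}-\nabla S\|_1\lesssim h_*^{s+\gamma-2}.
\]

\noindent\textbf{case (ii)}: $1<s<2$. Put $b'=\gamma/(3-\gamma)$ if $\gamma<3$, and $b'=0$ otherwise. Let $t_1$ be the largest power of two not exceeding $A^{-1}\ell^{-b'}$. Then $t_1\le h_*^{-\alpha}$ and $t_1h_*\le h_*^{2-s}$. At $t=t_1$ the first three terms of \eqref{eq:second} are therefore bounded by
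\[
(t_1h_*)^{2\alpha\lambda},\qquad h_*^{2-s}(t_1h_*)^{d/2},\qquad2(nh_*)^{-2\alpha}.
\]
Each of these is $O(N^{-c})$ for some $c>0$. Since $\ell t_1^{-\gamma}N^{-c}\lesssim\rho_N^\gamma$, these terms contribute $O(\cE_N+\rho_N^\gamma)$ to \eqref{eq:lowsum}. If $\gamma<3$, the fourth term contributes $O(t_1^{3-\gamma}A^3)=O(\rho_N^\gamma)$. If $\gamma\ge3$, it is controlled by the end $t=1$, which was treated above.

Split the remainder as $(f^T-f^{t_1})+(\tilde f-f^T)$. We discard the second part, at a cost $O(T^{-\gamma})=O(\rho_N^\gamma)$, and apply $\hat\Lambda$ to the first. On $\cT_T$ we have $\Lip(f)\le T\|f\|_\infty$, so Lemmas~\ref{lem:multi} and \ref{lem:band} give
\[
\E\|\hat\Lambda-\mu_S\|_T\lesssim TA\left(\ell^{-b}+(Th_0)^{d/2}N^\eta\right)\lesssim\ell^{1-b}.
\]
The last step holds for small $\eta$, because $Th_0=\kappa\ell h_0^{2-s}$ and $s<2$. Finally, $\|f^T-f^{t_1}\|_\infty\lesssim A^\gamma\ell^{b'\gamma}$. With $b=1+\gamma(1+b')$, this part also contributes $O(\rho_N^\gamma)$. The upper bounds are proved.

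\subsection{Formal Proof of the Lower Bounds}\label{sec:lower}
Let the noise be $\mathcal{N}(0,\sigma^2)$. Fix a smooth nonzero function $\psi\ge0$, supported in $[\frac14,\frac34]^d$ and radial about the center of that cube. For a dyadic number $h\ge1/n$, divide $\Td$ into cells $Q=x_Q+[0,h)^d$ and put
\begin{equation}
S_\zeta(x)=ah^s\sum_Q\zeta_Q\,\psi\Big(\frac{x-x_Q}h\Big),\qquad|\zeta_Q|\le1 .
\end{equation}
For a small constant $a>0$ we have $\|S_\zeta\|_{C^s}\le L/2$. By sufficiency, the data reduce to independent variables $\mathcal{N}(\beta\zeta_Q,1)$, one for each cell, where
\begin{equation}\label{eq:beta}
\beta^2\le Ca^2Nh^{2s+d}.
\end{equation}

\subsubsection{The terms $\rho_N$ and $\rho_N^\gamma$}\label{sec:moment}
Take $h\asymp h_0$ and $K=\lceil4\ell\rceil$, and let $a$ be so small that $\beta^2\le\ell/2$. For a continuous test function $f$,
\[
\Theta(S_\zeta):=\int f(\nabla^rS_\zeta)=h^d\sum_QF(\zeta_Q),\qquad F(y)=\int_{[0,1]^d}f(ah^\alpha y\,\nabla^r\psi).
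\]
Let $\Delta$ be the distance in $C[-1,1]$ from $F$ to the polynomials of degree at most $K$. By the Hahn--Banach theorem, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ that have the same first $K$ moments and satisfy $\pi_1(F)-\pi_0(F)=2\Delta$. Under the prior $\Pi_i$, let the $\zeta_Q$ be independent with law $\pi_i$.

The likelihood ratio of $\mathcal{N}(\beta y,1)$ to $\mathcal{N}(0,1)$ is $\sum_k(\beta y)^kH_k/k!$, where the Hermite polynomials $H_k$ are orthogonal with squared norm $k!$. In one cell, the total variation distance between the two mixtures is thus at most
\[
\Big(\sum_{k>K}\beta^{2k}/k!\Big)^{1/2}\le\Big(\sum_{k>K}e^{-k}\Big)^{1/2}\le N^{-2}.
\]
There are at most $N$ cells, so the two laws of the data are within $1/N$. Under either prior, $\Theta$ has standard deviation at most $h^{d/2}\|F\|_\infty$. By Chebyshev's inequality and Lemma~\ref{lem:test}, the risk for $\Theta$ is at least $\Delta/16$ provided that $\|F\|_\infty\lesssim\ell\Delta$. This condition holds in both applications below.

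If $f$ is as in the second part of Theorem~\ref{thm:bin}, then $F(y)=h^\alpha(c_1|y|+c_2y)$ with constants $c_1>0$ and $c_2$. By Bernstein's theorem, the distance from $|y|$ to the polynomials of degree at most $K$ on $[-1,1]$ has order $1/K$ \cite{DeVoreLorentz93}. So $\Delta\asymp\rho_N$, which completes the proof of Theorem~\ref{thm:bin}.

For Theorem~\ref{thm:main} we use
\begin{equation}\label{eq:fdelta}
f(u)=c\,\delta^\gamma\big(1-e^{-|u|^2/\delta^2}\big),\qquad0<\delta\le1,
\end{equation}
which has $C^\gamma$ norm at most one for a small constant $c$. Take $\delta=ah^\alpha/(C_3K)$, with $C_3$ a large constant. Then $F(y)=c\,\delta^\gamma G(C_3Ky)$, where $G(y)=\int_{[0,1]^d}(1-e^{-y^2|\nabla\psi|^2})$ satisfies $0\le G\le1$, $G(0)=0$ and $G(1)>0$.

Suppose that a polynomial $P$ of degree at most $K$ is within $G(1)/4$ of $G(C_3K\,\cdot)$ on $[-1,1]$. Then $|P|\le2$, and Bernstein's inequality for algebraic polynomials gives $|P'|\le3K$ on $[0,\frac12]$. It follows that
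\[
G(1)/2\le P(1/(C_3K))-P(0)\le3/C_3,
\]
which is false for large $C_3$. Hence $\Delta\asymp\delta^\gamma\asymp\rho_N^\gamma$.

\subsubsection{The term $N^{-(s+\gamma-2)/(2s+d)}$ for $s\ge2$}
Fix a smooth $S^0$ with $\|S^0\|_{C^s}\le L/2$ that equals $c_0|x|^2/2$ on $[0,\frac12]^d$, where $c_0>0$. Take $h\asymp h_*$ and $S=S^0+S_\zeta$. Let the $\zeta_Q\in\{0,1\}$ be independent fair bits for the cells inside this cube, and zero elsewhere. On such a cell,
\[
\nabla S(x_Q+hy)=c_0\big(x_Q+h[y+\epsilon\zeta_Q\nabla\psi(y)]\big),\qquad\epsilon=ah^{s-2}/c_0 .
\]
Since $s\ge2$, the number $\epsilon$ is small when $a$ is small, and $\nabla S$ maps $Q$ into $c_0Q$.

The test function $f_Q(u)=h^\gamma\psi((u/c_0-x_Q)/h)$ is supported in the interior of $c_0Q$. So $\mu_S(f_Q)$ depends on $\zeta$ only through $\zeta_Q$, and its two values differ by
\[
h^{\gamma+d}\int[\psi(y+\epsilon\nabla\psi(y))-\psi(y)]\,dy=h^{\gamma+d}\big(\epsilon\|\nabla\psi\|_2^2+O(\epsilon^2)\big)\gtrsim h^{s+\gamma-2+d}.
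\]
By \eqref{eq:beta}, for small $a$ a change in one bit moves the law of the data by at most $\frac12$ in total variation. Conditioning on the other bits and applying Lemma~\ref{lem:test} gives $\E|\hat\mu(f_Q)-\mu_S(f_Q)|\gtrsim h^{s+\gamma-2+d}$. All sums $\sum_Q\pm f_Q$ have bounded $C^\gamma$ norm, so
\[
\E\cD_\gamma(\hat\mu,\mu_S)\gtrsim\sum_Q\E|\hat\mu(f_Q)-\mu_S(f_Q)|\gtrsim h_*^{s+\gamma-2}.
\]

\subsubsection{The term $\cE_N$}
A fixed multiple of $|u|^2$ agrees on $B_R$ with an admissible test function. It is therefore enough to apply Lemma~\ref{lem:test} to $\Theta(S)=\int|\nabla S|^2$. Let $S^1=a\cos2\pi x_1$.

The functions $S^1$ and $(1+N^{-1/2})S^1$ give mean vectors at Euclidean distance at most $a$. Their values of $\Theta$ differ by order $N^{-1/2}$. This gives the first term of $\cE_N$.

The function $U=n^{-s}(1-\cos2\pi nx_1)S^1$ vanishes on the grid and has $C^s$ norm $O(a)$. Moreover,
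\[
\Theta(S^1+U)-\Theta(S^1)=8\pi^2\int S^1U+\int|\nabla U|^2\asymp n^{-s}+n^{-2\alpha}.
\]
This gives the third and fourth terms.

If $4s<d$, the second term is smaller than the third. Otherwise take $h\asymp N^{-2/(4s+d)}$ with $h\ge1/n$, and compare $S=0$ with $S_\zeta$ for independent fair signs $\zeta_Q$. The $\chi^2$ divergence is $\cosh(\beta^2)^{h^{-d}}-1\le\exp(Ca^4)-1$, which is small. For every choice of signs, $\Theta(S_\zeta)\asymp h^{2\alpha}$. This gives the second term and completes the proof of Theorem~\ref{thm:main}.

\section{Relation between the multiscale estimator and the wave function and histogram methods}
Smoothing, differentiating and binning amounts to using $\mu_{\hat S_h}$, with $\hat S_h$ computed from the whole grid. The wave function method of \cite{GRC}, applied to $\hat S_h$, has the same limit. Indeed, the normalized power spectrum of $\exp(i\hat S_h/\tau)$ has characteristic function
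\[
\int\exp\Big\{\frac i\tau\big[\hat S_h(x+\tau\omega)-\hat S_h(x)\big]\Big\}\,dx,
\]
which tends to $\int\exp(i\omega\cdot\nabla\hat S_h)$ as $\tau\to0$. No bandwidth makes this limit optimal when $s<2$.

\begin{proposition}\label{prop:plugin}
Let $s>1$ and $\gamma\ge1$, and let the noise be $\mathcal{N}(0,\sigma^2)$. Uniformly over deterministic bandwidths $h\in[1/n,1]$,
\[
\sup_{S\in\Sigma}\E\cD_\gamma(\mu_{\hat S_h},\mu_S)\gtrsim N^{-\frac{(s-1)\min(\gamma,2)}{2s+d}}.
\]
\end{proposition}

\begin{proof}
Use the test function \eqref{eq:fdelta}, with $\delta=h_*^\alpha$ if $\gamma\le2$ and $\delta=1$ otherwise. It is nonnegative and vanishes at $0$. Wherever $|u|\gtrsim h_*^\alpha$, it is at least a constant times $h_*^{\alpha\min(\gamma,2)}$.

If $h\le h_*$, take $S=0$. Then $\partial_1\hat S_h(x)$ is Gaussian with variance of order $N^{-1}h^{-2-d}\ge h_*^{2\alpha}$, and the claim follows.

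If $h>h_*$, take $S=ah_*^s\cos(2\pi\lceil1/h_*\rceil x_1)$. The estimate $\hat S_h$ has the same law for this function as for the zero function. But $|\nabla S|\gtrsim h_*^\alpha$ on half of $\Td$, so the claim holds for at least one of the two functions.
\end{proof}

In terms of characteristic functions, \eqref{eq:estimator} estimates $\int e^{i\omega\cdot\nabla S}$ by
\[
\int e^{i\omega\cdot g(x)}\prod_{j=0}^J\Big(\sum_{m=0}^{k_j}\frac{i^m}{m!}\,(\omega\cdot v_{j,1}(x))\cdots(\omega\cdot v_{j,m}(x))\Big)dx .
\]
The first factor is the one used by the histogram and wave function methods. The factor with $j=0$ removes the noise of the pilot. The remaining factors restore the effect of fine detail that is too faint to be reconstructed at any single point.

\section{Discussion}
The threshold $s=2$ has a simple geometric meaning. With two derivatives, the map $\nabla S$ can be locally invertible, as in the stationary phase analysis of \cite{GRC}. Each part of $\mu_S$ then records the gradient on one small region, and the distribution is as hard to estimate as the field. Below two derivatives, there are far more spatial cells than resolvable gradient values, and their errors can be averaged.

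The rate $\rho_N$ is also the resolution limit for the gradient \emph{density} when $1<s<2$. Let $P_\epsilon$ be the convolution of $\mu_S$ with a Gaussian kernel of standard deviation $\epsilon$. This convolution turns a $W_1$ error $e$ into an $L^1$ error $O(e/\epsilon)$. So $P_\epsilon$ can be estimated consistently in $L^1$, uniformly over $\Sigma$, whenever $\epsilon/\rho_N\to\infty$. It cannot be when $\epsilon\le\delta/2$, where $\delta\asymp\rho_N$ is the width used in Section~\ref{sec:moment}. In that case $e^{-|u|^2/\delta^2}$ is the convolution of the kernel with a function bounded by $2^{d/2}$, and we showed that its integral cannot be estimated consistently.

Some questions remain open. We have not removed the factor $\log N$ in the exceptional cases of Theorem~\ref{thm:main}. Our estimators use the values of $s$, $L$ and $\sigma$, and we have not studied adaptation to them. Finally, we worked on the torus, and on a domain with boundary the term $\cE_N$ may change.

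\appendix
\section{Proof of Lemmas}\label{sec:proofs}

\noindent\emph{1. Proof of Smoothing Lemma}
\begin{proof}
Let $I_hF=(N')^{-1}\sum_{z\in G}F(z)V_h(\cdot-z)$, so that $\E\hat S_h=I_hS$. Because $h\ge1/n'$ and $V_h$ decays rapidly at scale $h$, both $I_h$ and convolution with $V_h$ are uniformly bounded in the sup norm. Averaging over $G$ integrates trigonometric polynomials of degree at most $n'/2$ exactly, so the two operators agree on $S_{1/n'}$. Hence $\|I_hS-S_h\|_\infty\lesssim\|S-S_{1/n'}\|_\infty\lesssim(n')^{-s}$. Bernstein's inequality now gives \eqref{eq:alias}.

If $U$ is a trigonometric polynomial of degree at most $n'/4$, the same exactness shows that $(N')^{-1}\sum_zU(z)Y_z$ has variance at most $\sigma^2\|U\|_2^2/N'$. For \eqref{eq:pointvar}, take $U(z)$ to be a component of $\nabla^jV_h(x-z)$. For \eqref{eq:linvar}, take $U(z)=\int F(x)\cdot\nabla^jV_h(x-z)\,dx$. In both cases Parseval's identity gives the required bound on $\|U\|_2$.
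\end{proof}

\noindent\emph{2. Proof of Median Lemma}
\begin{proof}
If a coordinate of $g-v$ exceeds $ya$ in absolute value, the same is true for at least $p$ of the $X_i-v$. By Chebyshev's inequality, this has probability at most $\binom{2p}py^{-2p}\le(2/y)^{2p}$. Integrating the tail bounds the $p$th absolute moment of that coordinate by $2(2a)^p$.
\end{proof}

\noindent\emph{3. Proof of Band Lemma}
\begin{proof}
For normalized Lebesgue measure on a period, $\cT_t$ has an orthonormal basis of $O(t^d)$ sines and cosines $e_k$, each bounded by $\sqrt2$. The Cauchy--Schwarz inequality gives $\|X\|_t^2\le\sum_k|Xe_k|^2$. Now take expectations.
\end{proof}

\noindent\emph{4. Proof of Testing Lemma}
\begin{proof}
The two error probabilities of the test $\{\hat\Theta>c\}$ sum to at least $\frac12$. After removing an event of probability at most $\frac18$ under each prior, a testing error forces $|\hat\Theta-\Theta|\ge\Delta$. Under the average prior, this therefore happens with probability at least $\frac18$.
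\end{proof}

\noindent\emph{5. Proof of Second Order Lemma}
\begin{proof}
Use ten subgrids with $n'=n/16$, and put $h=\max\{16/n,\ h_*(th_*)^\lambda\}\le h_*$. Let $g$ be the coordinatewise median of the fields $\nabla\hat S_{h_*}$ from eight of them. Let $\hat S_h^{(1)}$ and $\hat S_h^{(2)}$ come from the other two. Write
\[
S^{(i)}=\E\hat S_h^{(i)},\qquad v_i=\nabla\hat S_h^{(i)}-g,\qquad\bar v_i=\nabla S^{(i)}-g,
\]
and define
\[
\hat\Gamma_tf=\int\Big(f(g)+\nabla f(g)\cdot v_1+\tfrac12\nabla^2f(g)[v_1,v_2]\Big).
\]
The field $g$ is Lipschitz. Almost everywhere, each of its coordinates has the same gradient as that coordinate of one of the eight fields. So Lemmas~\ref{lem:smooth} and \ref{lem:median} and \eqref{eq:jackson} give
\begin{equation}\label{eq:pilot}
\begin{gathered}
\E\|\bar v_1\|_3^3\lesssim h_*^{3\alpha},\qquad\E\|v_i\|_2^2\lesssim N^{-1}h^{-2-d},\\
\E\|\nabla g\|_2^2+\E\|\nabla\bar v_1\|_2^2\lesssim1+h^{2s-4}.
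\end{gathered}
\end{equation}
Let $f\in\cT_t$ with $\|f\|_\infty\le1$, so that its derivatives of order $m$ are $O(t^m)$. The bias bounds below are uniform in $f$. We will use $n^{-s}(1+h^{s-2})\le n^{-s}+h^{2\alpha}$.

\emph{Bias.} The conditional mean of $\hat\Gamma_tf$ given $g$ is obtained by replacing $v_i$ with $\bar v_i$. Next replace $\bar v_2$ with $\bar v_1$. Integration by parts and \eqref{eq:alias} bound the change by
\[
\|S^{(2)}-S^{(1)}\|_\infty\int|\dv(\nabla^2f(g)\bar v_1)|\lesssim n^{-s}\int\big(t^3|\nabla g||\bar v_1|+t^2|\nabla\bar v_1|\big).
\]
By \eqref{eq:pilot} and $th_*^\alpha\le1$, this has expectation $O(t^2(n^{-s}+h^{2\alpha}))$. What remains is the integral of a second order Taylor polynomial. It differs from $\int f(\nabla S^{(1)})$ by $O(t^3\|\bar v_1\|_3^3)$, which has expectation $O(t^3h_*^{3\alpha})$.

Put $F=\nabla f(\nabla S)$ and $U=S^{(1)}-S_h$. Since $\|\nabla(S^{(1)}-S)\|_\infty\lesssim h^\alpha$,
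\[
\int f(\nabla S^{(1)})-\mu_S(f)=\int F\cdot\nabla(S_h-S)+\int F\cdot\nabla U+O(t^2h^{2\alpha}).
\]
The chain rule gives $\|F\|_{C^\alpha}\lesssim t^{\bar s}$ and $\|F\|_{C^{\min(\alpha,1)}}\lesssim t^2$. The function $S_h-S$ has no frequencies in $|k|\le1/(8h)$, so in the first integral we may replace $F$ by $F-V_{2h}*F$. By \eqref{eq:jackson}, that integral is $O(t^{\bar s}h^{2\alpha})$. The frequencies of $U$ lie in $|k|\le1/(4h)$, so the second integral equals $-\int U\,\dv(V_{h/2}*F)$. This is $O(t^2n^{-s}(1+h^{s-2}))$. Altogether, the expected $\|\cdot\|_t$ norm of the conditional bias is at most a constant times
\begin{equation}\label{eq:bias}
t^{\bar s}h^{2\alpha}+t^2n^{-s}+t^3h_*^{3\alpha}.
\end{equation}

\emph{Variance.} Condition on $g$. For the term $\int\nabla f(g)\cdot v_1$, integrate by parts and use \eqref{eq:linvar} with $j=0$. For the bilinear term, use the Efron--Stein inequality and \eqref{eq:linvar} with $j=1$. The expected conditional variance is at most a constant times
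\[
\frac{t^4}N\Big(\E\|\nabla g\|_2^2+h^{-2}\,\E(\|v_1\|_2^2+\|v_2\|_2^2)\Big)\lesssim t^4\big(N^{-1}+N^{-2}h^{-4-d}\big).
\]
Here we used $h^{2s-4}\le N^{-1}h^{-4-d}$, which follows from $h\le h_*$. By Lemma~\ref{lem:band}, the expected $\|\cdot\|_t$ norm of the fluctuation is at most a constant times
\begin{equation}\label{eq:fluct}
t^{2+d/2}N^{-1/2}+t^{2+d/2}N^{-1}h^{-2-d/2}.
\end{equation}

Finally, substitute the value of $h$. Since $N^{-1}=h_*^{2s+d}$ and $\frac d2-\lambda(2+\frac d2)=2\alpha\lambda$, the last term of \eqref{eq:fluct} is at most $t^2h_*^{2\alpha}(th_*)^{2\alpha\lambda}$. Also $h^{2\alpha}\lesssim h_*^{2\alpha}(th_*)^{2\alpha\lambda}+n^{-2\alpha}$, and $t^{\bar s}n^{-2\alpha}\le t^2(n^{-s}+n^{-2\alpha})$ because $t\le n$. Adding \eqref{eq:bias} and \eqref{eq:fluct} gives \eqref{eq:second}.
\end{proof}

\end{document}
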